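\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Top}{\mathsf{T}}
\newcommand{\Net}{\mathsf{N}}
\newcommand{\In}{\mathrm{In}}

\begin{document}

\title{Routing-Optimal Networks Have\\ No Effective Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiple unicast sessions over a directed acyclic graph. Such a network is \emph{routing-optimal} if routing achieves its entire network coding capacity region. We show that recognizing these networks is at least as hard as deciding linear information inequalities. From any such inequality with integer coefficients we construct (1) a topology that is routing-optimal for \emph{every} choice of edge capacities if and only if the inequality is valid, and (2) a network with fixed capacities and only \emph{two} sessions that is routing-optimal if and only if the inequality is valid. The number of sessions in (1) grows with the inequality. Since the validity of information inequalities was recently proved undecidable, both properties are undecidable, and no computably enumerable family of sufficient conditions captures either. Both equivalences also hold between linear codes and linear rank inequalities. As an example, we obtain a topology on which no linear code over any finite field beats routing at any capacities, although for some capacities a non-linear code does.
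\end{abstract}

\section{Introduction}

This paper concerns the directed acyclic networks in which multiple unicast sessions gain nothing from network coding. Meng and Markopoulou \cite{MM} call these networks \emph{routing-optimal} and ask which topological features distinguish them. They find three features that together are sufficient, show that they are not necessary, and propose their work as a step towards a full characterization. Nair \cite{Nair}, with a slightly different notion of achievability, considers the topologies on which routing is optimal whatever the capacities are. He also gives a sufficient condition, and leaves open the problem of finding a tight one. We address two questions: 1) Can the routing-optimal networks be characterized? 2) If not, does a characterization become possible when capacities are removed from the question and only the graph and its terminals remain? We show that the answer to both is no, if a characterization is to be checkable by an algorithm.

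Several questions about individual rate vectors are known to be hard. Chan and Grant \cite{CG} encode entropy functions in the rates and capacities of a network. Kamath, Tse and Wang \cite{KTW} reduce many unicast sessions to two, and Li \cite{Li} proves that solvability is undecidable. Recently, the validity of unconditional linear information inequalities was proved undecidable \cite{KLM,Bag}. The result closest to ours is that, for an acyclic network with given capacities, it is undecidable whether coding achieves a \emph{common} rate above the best common rate of routing (\cite[Th.~7b]{UU}, which we know only as it is reported in \cite{LLL}).

These results do not answer the two questions. A network in which coding fails to improve one rate vector may still have a coding gain elsewhere in its rate region. The usual reductions to unicast sessions \cite{DZ,KTW} are built from butterflies, which have a coding gain whatever the answer to the encoded instance is. The second question is further out of their reach. When capacities are arbitrary, any edge that enforces a constraint can be made too wide to matter, and any edge that helps routing can be starved. Indeed, for undirected graphs, when the sessions are arbitrary as well as the capacities, the absence of a coding gain is characterized by finitely many forbidden minors and is decidable in linear time \cite{LLL}.

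Our approach is as follows. We first rewrite a given information inequality as a statement about a \emph{hint}, a function of several independent messages that is shown to several receivers. The statement is that one bit of hint is worth at most $L$ bits to the receivers in total. We then build a network in which the hint must cross $L$ edges that routing could otherwise use, and in which each bit learned from the hint saves one bit of transmission. A violation of the inequality gives a code that beats routing. The main work is to arrange that nothing else does. Our contributions are the following.
\begin{itemize}
\item From an information inequality we construct a topology that is routing-optimal for all edge capacities exactly when the inequality is valid (Theorem~\ref{thTop}). The number of sessions depends on the inequality. As in \cite{MM}, the routing scheme is read off the entropies of the given code.
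\item We construct a network with two sessions and fixed integer capacities that is routing-optimal exactly when the inequality is valid (Theorem~\ref{thTwo}). It always has the first two of the three features of \cite{MM}.
\item Using \cite{KLM}, we deduce that both recognition problems are complete for the co-computably enumerable sets (Theorem~\ref{thUndec}). This rules out characterizations by finite certificates, and by decidable families of forbidden subgraphs.
\item Both constructions respect linearity over every finite field. We obtain topologies on which only non-linear codes can beat routing, and topologies on which linear codes can do so in only one characteristic.
\end{itemize}

\section{Preliminaries}

\subsection{Network Model}

A \emph{topology} is a finite directed acyclic graph with $K$ unicast sessions $(s_k,d_k)$. Sources have no incoming edges and sinks have no outgoing edges. A \emph{network} is a topology with a capacity $c(e)>0$ on each edge. Capacities are integers unless stated otherwise. Replacing $e$ by $c(e)$ parallel unit edges gives the model of \cite{MM}. The messages $Y_1,\dots,Y_K$ are independent and uniform on finite alphabets. We write $\In(v)$ for the set of edges entering $v$, and $[m]=\{1,\dots,m\}$.

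\subsection{Routing and Network Coding Schemes}

A \emph{routing scheme} assigns non-negative flows to the paths from $s_k$ to $d_k$, for each $k$, so that the total flow on each edge is within its capacity. The region $\R_r$ consists of the non-negative vectors $(R_k)$ for which some routing scheme gives each session $k$ a flow of at least $R_k$. It is a polytope that can be computed from the network.

In a \emph{network code}, the signal $U_e$ on an edge $e$ is a function of the signals entering its tail, or of $Y_k$ if its tail is $s_k$. Sink $d_k$ estimates $Y_k$ from $U_{\In(d_k)}$. A vector $(R_k)$ is \emph{achievable} if, for every $\epsilon>0$ and all large $n$, some code has signal alphabets of size at most $2^{n(c(e)+\epsilon)}$, message alphabets of size at least $2^{n(R_k-\epsilon)}$, and error probabilities at most $\epsilon$. The achievable vectors form the region $\R_{nc}$.

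Let $\F$ be a finite field. A code is \emph{$\F$-linear} if its alphabets are vector spaces over $\F$ and its encoding functions are linear. Such codes define a region $\R_\F$, and $\R_r\subseteq\R_\F\subseteq\R_{nc}$. Suppose that a zero-error code, linear or not, sends $u_e$ symbols of $\F$ on each edge $e$ and delivers $\rho_k$ symbols in session $k$. By repetition, it achieves $(\rho_k)$ whenever $c(e)\ge u_e$ for all $e$. We call $u_e$ its \emph{load} on $e$.

\subsection{Routing-Optimal Networks}

\begin{definition}
A network is \emph{routing-optimal} if $\R_{nc}=\R_r$. A topology is \emph{structurally routing-optimal} if every assignment of capacities makes it a routing-optimal network.
\end{definition}

\subsection{Information Inequalities}

A \emph{form} is an expression $\Phi(W)=\sum_{\emptyset\ne A\subseteq[m]}\gamma_A H(W_A)$ with integer coefficients, where $W=(W_1,\dots,W_m)$ and $W_A=(W_i)_{i\in A}$. It is \emph{valid} if $\Phi(W)\ge0$ for all random variables with finite alphabets. It is \emph{$\F$-valid} if this holds whenever the $W_i$ are linear functions of a uniform vector over $\F$, that is, if $\Phi\ge0$ is a linear rank inequality over $\F$.

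We write $\Phi(W|V)$ for the form with every entropy conditioned on $V$. By averaging over the values of $V$, a valid form has $\Phi(W|V)\ge0$. The same holds for an $\F$-valid form when $W$ and $V$ are linear functions of one uniform vector.

\begin{definition}
Let $L\ge1$ and $\A=[m]\times[L]$. For each $a=(i,j)\in\A$, let $N_a\subseteq[m]\setminus\{i\}$. The \emph{normal form} with these data is
\begin{equation}\label{eqNormal}
\Phi(W)=\sum_{a=(i,j)\in\A}H(W_i|W_{N_a})-L\,H(W).
\end{equation}
\end{definition}

\begin{lemma}\label{lemNormal}
From any form one can compute a normal form such that one is valid if and only if the other is and, for each $\F$, one is $\F$-valid if and only if the other is.
\end{lemma}
\begin{proof}See Appendix~\ref{appTools}.\end{proof}

From now on $\Phi$ is the normal form (\ref{eqNormal}), and $i$ denotes the first coordinate of $a$ when the two appear together. The next two lemmas express the validity of $\Phi$ in terms of hints. We use the total correlation $\tau(A_1,\dots,A_r)=\sum_k H(A_k)-H(A_1,\dots,A_r)$.

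\begin{lemma}\label{lemHint}
For all random variables $X=(X_1,\dots,X_m)$ and $V$,
\[
\sum_{a\in\A}I(X_i;V,X_{N_a})=L\,\tau(X_1,\dots,X_m,V)-\Phi(X|V).
\]
The identity also holds with every term conditioned on a further variable.
\end{lemma}
\begin{proof}
Both sides equal $L\sum_iH(X_i)-\sum_aH(X_i|V,X_{N_a})$.
\end{proof}

For independent $X_i$ the total correlation above is $I(X;V)$. So if $\Phi$ is valid, the hint $V$ is worth at most $L\,H(V)$. If $\Phi$ is not valid, some hint is worth more.

\begin{lemma}\label{lemCode}
Suppose that $\Phi$ is not valid. Then there are a finite field $\F$, integers $b$ and $v$, subspaces $B_a\subseteq\F^b$ for $a\in\A$, and a map $\psi:(\F^b)^m\to\F^v$ such that:
\begin{enumerate}
\item for every $x\in(\F^b)^m$ and $a\in\A$, the vector $x_i$ is determined by $\psi(x)$, $x_{N_a}$ and the coset $x_i+B_a$;
\item $\beta:=\sum_a\dim B_a>Lv$.
\end{enumerate}
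If $\Phi$ is not $\F$-valid for a given $\F$, then this holds over that field, with $\psi$ and the recovery maps linear.
\end{lemma}
\begin{proof}See Appendix~\ref{appTools}.\end{proof}

\section{Routing-Optimality for All Capacities}

We first illustrate the two ideas behind the construction, and then define it.

\subsection{Illustrative Examples}

\begin{example}\label{exButterfly}
Two sessions with messages $X$ and $Z$ share a unit edge $e$. In the butterfly \cite{ACLY}, $e$ carries $X+Z$, and each sink receives the other message over a unit side edge from the other source. Now move the tail of the side edge that carries $Z$ from the source of $Z$ to the tail of $e$. The code still works. However, the side edge has become a second path for $X$, so routing also achieves the rates $(1,1)$. No choice of capacities can give this edge to the code and withhold it from routing.
\end{example}

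\begin{example}\label{exRing}
Sessions $P_0,\dots,P_{L+1}$ share an edge $g$, which carries the $L+1$ sums $P_l+P_{l+1}$. For $l\le L$, the sink of $P_l$ receives $P_{l+1}$ through a relay $q_l$. The sink of $P_{L+1}$ receives $P_0$ over a side edge from the tail of $g$. As in Example~\ref{exButterfly}, this code only ties with routing. Now add the edges $(q_{l-1},q_l)$ for $l\in[L]$. The code needs capacity from the source of $P_l$ to $q_{l-1}$, and from $q_l$ to the sink of $P_l$. Hence, whenever the code can run, routing can use the edge $(q_{l-1},q_l)$ for $P_l$.
\end{example}

We will let the side edges of these two examples share one edge, which carries the sum of their signals. The two ties then add up to a gain, but only if both codes run. The sink of $Z$ will obtain its side information from a hint sent along the path $q_0,\dots,q_L$. By Example~\ref{exRing}, routing can then claim each of the $L$ edges that the hint occupies.

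\subsection{The Topology of an Inequality}

We name each session after its message, and write $s(\cdot)$ and $d(\cdot)$ for its source and sink. For $a=(i,j)$, let
\[
\mathcal N_a=\big((N_a\cup\{i\})\times[L]\big)\setminus\{a\}.
\]

\begin{definition}\label{defTop}
The topology $\Top_\Phi$ has sessions $X_a$ and $Z_a$ for $a\in\A$, and $P_0,\dots,P_{L+1}$. We abbreviate $P_*=P_{L+1}$. Its \emph{bottlenecks} are the edges
\[
e_a=(e_a^-,e_a^+),\quad f_a=(f_a^-,f_a^+),\quad g=(g^-,g^+),\quad h_l=(q_{l-1},q_l),
\]
for $a\in\A$ and $l\in[L]$. Differently named nodes are distinct. The remaining edges are as follows, where $a$ ranges over $\A$:
\begin{enumerate}
\item from $s(X_a)$ and $s(Z_a)$ to $e_a^-$, and from $e_a^+$ to $d(X_a)$ and $d(Z_a)$;
\item from $s(P_l)$ to $g^-$, and from $g^+$ to $d(P_l)$, for $0\le l\le L+1$;
\item from $e_a^-$ and $g^-$ to $f_a^-$, and from $f_a^+$ to $d(X_a)$ and $d(P_*)$;
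\item from $s(P_{l+1})$ to $q_l$, and from $q_l$ to $d(P_l)$, for $0\le l\le L$;
\item from $s(X_a)$ to $q_0$, and from $q_L$ to $d(Z_a)$;
\item from $s(P_0)$ to $d(X_a)$, from $s(Z_a)$ to $d(P_*)$, and from $s(X_{a'})$ to $d(Z_a)$ for each $a'\in\mathcal N_a$.
\end{enumerate}
\end{definition}

The graph is acyclic. Every path from a source to its own sink contains exactly one bottleneck, and the paths of each session are given by the following table.
\[
\begin{array}{l|ccccc}
\text{session}&Z_a&X_a&P_0&P_l\ (l\in[L])&P_*\\ \hline
\text{one path through each of}&e_a&e_a,\ f_a&g&g,\ h_l&g,\ \text{all }f_a
\end{array}
\]
An edge that is not a bottleneck lies on the paths of at most one session.

\begin{theorem}\label{thTop}
Let $\Phi$ be a normal form.
\begin{enumerate}
\item If $\Phi$ is valid, then $\R_{nc}=\R_r$ on $\Top_\Phi$ for all positive real capacities. If $\Phi$ is $\F$-valid, then $\R_\F=\R_r$ for all such capacities.
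\item If $\Phi$ is not valid, then for some integer capacities a zero-error code achieves a vector outside $\R_r$. If $\Phi$ is not $\F$-valid, this code can be taken $\F$-linear.
\end{enumerate}
In particular, $\Top_\Phi$ is structurally routing-optimal if and only if $\Phi$ is valid.
\end{theorem}
\begin{proof}See Appendix~\ref{appTop}.\end{proof}

\section{Routing-Optimality for Two Sessions}

When we may choose the capacities, two sessions are enough. The difficulty is now that the inequality must govern a whole facet of $\R_r$, and that we do not know the loads of a violating code in advance. We therefore include enough paths that routing can make room for any load vector.

We describe the network by \emph{links}. A link is an edge with two end nodes of its own. A link \emph{reads} another link if there is an edge, called a \emph{connector}, from the head of the second to the tail of the first. It reads $Y_k$ if there is a connector from $s_k$ to its tail. A node reads links and messages in the same way.

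Put $M=mL+1$ and $D=M+2L$. Most links lie in one of the \emph{layers} $1,\dots,D$. A \emph{wire of length $k$} consists of one link in each of the layers $1,\dots,k$. Its first link reads $Y_1$, and each later link reads the preceding one.

\begin{definition}\label{defNet}
The network $\Net_\Phi$ has sessions $(s_1,d_1)$ and $(s_2,d_2)$, and consists of the following parts.
\begin{enumerate}
\item For $i\in[m]$, a wire $w_{i,1},\dots,w_{i,D}$. For $a=(i,j)$, the link $e_a:=w_{i,M+L+j}$ also reads $Y_2$.
\item A wire $w_{0,1},\dots,w_{0,M+L}$. The link $w_{0,M+1}$ also reads $w_{i,M+L}$ for every $i\in[m]$.
\item For $k\in[D]$, a further wire of length $k$. Its last link $o_k$ also reads $Y_2$.
\item A \emph{trunk} $t_1,\dots,t_D$, with $t_k$ in layer $k$. The link $t_1$ reads $Y_1$, and $t_{k+1}$ reads every link of layer $k$.
\item $M$ \emph{exit} links outside the layers. The link $p_0$ reads $o_1,\dots,o_D$. For $a\in\A$, the link $p_a$ reads $e_a$, $w_{0,M+L}$, and $w_{i',M+L}$ for all $i'\in N_a$.
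\item A link $z$ outside the layers, which reads $Y_1$ and $Y_2$.
\item A node $d_1'$ that reads $z$, $Y_2$ and every link of layer $D$; a node $d_2'$ that reads $z$ and every exit link; and the edges $(d_1',d_1)$ and $(d_2',d_2)$.
\end{enumerate}
We specify paths by their links. The \emph{base paths} of session 1 are $(z)$, the trunk, and one path for each link of each wire. For a link in layer $k$, this path follows the wire up to that link and continues with $t_{k+1},\dots,t_D$. The base paths of session 2 are $(z)$, the paths $(o_k,p_0)$, and the paths $(e_a,p_a)$.

Let $r_k$ be the number of base paths of session $k$. The capacity of a link is the number of base paths through it, so that $c(z)=2$. Each connector has capacity $r_1+r_2$, and $(d_k',d_k)$ has capacity $r_k+1$.
\end{definition}

Each part reads only earlier parts, or earlier links of the same wire or trunk, so the network is acyclic.

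\begin{theorem}\label{thTwo}
Let $\Phi$ be a normal form. The routing region of $\Net_\Phi$ is
\begin{equation}\label{eqPentagon}
\R_r=\{(R_1,R_2)\ge0:\ R_1\le r_1+1,\ R_2\le r_2+1,\ R_1+R_2\le r_1+r_2\}.
\end{equation}
The network is routing-optimal if and only if $\Phi$ is valid. For each finite field $\F$, it has $\R_\F=\R_r$ if and only if $\Phi$ is $\F$-valid.
\end{theorem}
\begin{proof}See Appendix~\ref{appTwo}.\end{proof}

In the unit-edge model, (\ref{eqPentagon}) shows that $\In(d_1)$ and $\In(d_2)$ are minimum cut-sets of the two sessions. In the terminology of \cite{MM} they are cumulative, because every path into $d_1$ crosses $\In(d_1)$. They are distributive, because they are disjoint. Thus $\Net_\Phi$ has the first two features of an information-distributive network, whether or not $\Phi$ is valid.

\section{More Examples}

In the following examples, $\Top_\Phi$ and $\Net_\Phi$ are built after applying Lemma~\ref{lemNormal}. The examples do not depend on any undecidability result.

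\subsection{A Coding Gain That Is Entirely Non-Linear}

\begin{example}
Ingleton's form
\[
\Phi=I(W_1;W_2|W_3)+I(W_1;W_2|W_4)+I(W_3;W_4)-I(W_1;W_2)
\]
is $\F$-valid for every $\F$ \cite{Ingleton}. It is not valid \cite{MS}. Indeed, let $W_3,W_4$ be independent uniform bits, and let $W_1,W_2$ be their maximum and minimum. Then only the last term is non-zero.

By Theorem~\ref{thTop}, $\R_\F=\R_r$ on $\Top_\Phi$ for every finite field and all capacities, and yet $\R_{nc}\ne\R_r$ for some capacities. By Theorem~\ref{thTwo}, there is also a two-unicast network with $\R_\F=\R_r\ne\R_{nc}$ for every $\F$. Linear codes were known to fall short of capacity \cite{DFZ05}. In these networks they do not even reveal that a coding gain exists.
\end{example}

\subsection{A Linear Gain in Only One Characteristic}

\begin{example}
Dougherty, Freiling and Zeger \cite{DFZ15} give a form that is $\F$-valid exactly when the characteristic of $\F$ is not three. On its topology, $\F$-linear codes beat routing for some capacities if and only if $\F$ has characteristic three. Likewise, its two-unicast network has $\R_\F\ne\R_r$ exactly in characteristic three.
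\end{example}

\section{No Effective Characterization Exists}

We use the following theorem of Konstantinidis, Li and Mogavero \cite[Theorem~1.2]{KLM}: \emph{from an input to a fixed universal Turing machine one can compute a form that is valid if the machine runs forever, and is not $\F_2$-valid if the machine halts.} A set is \emph{co-c.e.} if its complement is computably enumerable.

\begin{theorem}\label{thUndec}
Each of the following sets is co-c.e.-complete under many-one reductions, and hence undecidable:
\begin{enumerate}
\item the structurally routing-optimal topologies, with no bound on the number of sessions;
\item the routing-optimal networks with two sessions.
\end{enumerate}
Both remain undecidable under the promise that, if any code beats routing, a binary linear code does.
\end{theorem}
\begin{proof}See Appendix~\ref{appUndec}.\end{proof}

\begin{corollary}\label{corNone}
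Every computably enumerable class of routing-optimal networks omits some routing-optimal network with two sessions. Every computably enumerable class of structurally routing-optimal topologies omits some such topology. No decidable family of forbidden subgraphs, finite or infinite, characterizes the structurally routing-optimal topologies.
\end{corollary}
\begin{proof}
A set that is both computably enumerable and co-c.e.\ is decidable, which gives the first two claims. For the third, a topology has finitely many subgraphs, and each could be tested for membership in the family.
\end{proof}

The last argument applies equally to subdivisions and minors. The first claim covers every condition asserting the existence of a finite, checkable object, such as the cut-sets, permutations and path-sets of \cite{MM}. It also covers converse proofs from any computably enumerable list of valid information inequalities.

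\section{Conclusion}

We have shown that every linear information inequality with integer coefficients is equivalent to the routing-optimality of a two-unicast network, and to the routing-optimality of a topology under all capacities. Consequently, the known sufficient conditions cannot be completed to an effective characterization in either setting. Our results concern the existence of a coding gain, and give no lower bound on its size. We have not determined whether the problem for topologies remains undecidable for some fixed number of sessions.

\appendices

\section{Useful Tools}\label{appTools}

\subsection{Limiting Entropies}

Let $(R_k)\in\R_{nc}$, and take a sequence of codes for it with $\epsilon\to0$ and $n\to\infty$. Divide all joint entropies of messages and signals by $n$. The results are bounded, by the capacity constraints and Fano's inequality, so they converge along a subsequence.

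In the converse proofs, $H$, $I$ and $\tau$ denote these limits. They satisfy every valid form, and every $\F$-valid form if the codes are $\F$-linear. They inherit all independence relations and functional dependencies of the codes. Moreover,
\[
H(U_e)\le c(e),\qquad H(Y_k)\ge R_k,\qquad H(Y_k|U_{\In(d_k)})=0 .
\]
We say that $A$ \emph{determines} $B$ if $H(B|A)=0$.

\begin{proposition}\label{propTools}
The following statements hold.
\begin{enumerate}
\item If a set $C$ of edges meets every path from $s_k$ to $d_k$, then $H(Y_k)\le\sum_{e\in C}H(U_e)$.
\item $\tau(A_1,\dots,A_r|Y)$ does not increase if some $A_k$ is removed, or is replaced by a function of $(A_k,Y)$.
\item $I(A_1,\dots,A_r;Y)\le\sum_kI(A_k;Y)+\tau(A_1,\dots,A_r|Y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) $U_C$ and the other messages determine $Y_k$, and those messages are independent of $Y_k$. 2) The total correlation equals that of the other variables plus $I(A_k;(A_j)_{j\ne k}|Y)$. 3) The right side minus the left is $\tau(A_1,\dots,A_r)\ge0$.
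\end{proof}

\subsection{Normal Forms and Hints}

\begin{proof}[Proof of Lemma~\ref{lemNormal}]
Given $\Phi=\sum_A\gamma_AH(W_A)$, put $\mu_i=\sum_{A\ni i}\gamma_A$. Suppose that some $\mu_i$ is negative. Then $\Phi$ fails over every $\F$, with $W_i$ uniform and the other variables constant. In this case we output the normal form $H(W_1|W_2)+H(W_2|W_1)-H(W_1,W_2)=-I(W_1;W_2)$, which also fails over every $\F$.

Otherwise, let
\[
\Phi'=\Phi-\sum_i\mu_iH(W_i|W_{[m]\setminus\{i\}})=\sum_A\gamma'_AH(W_A).
\]
This form is \emph{balanced}: $\sum_{A\ni i}\gamma'_A=0$ for every $i$. Chan \cite{Chan} proved that, when all $\mu_i\ge0$, $\Phi$ is valid if and only if $\Phi'$ is.

The same holds for $\F$-validity. One direction follows from $\Phi\ge\Phi'$. For the other, represent each $W_i$ by a subspace of linear functionals, so that joint entropies are dimensions of sums. Replace the $i$th subspace by its intersection with the sum of the others. This lowers $H(W_A)$ by $H(W_i|W_{[m]\setminus\{i\}})$ for every $A\ni i$, and changes no other joint entropy. It therefore preserves $\Phi'$ and all $H(W_j|W_{[m]\setminus\{j\}})$ with $j\ne i$. After doing so for each $i$, we have subspaces on which $\Phi$ equals the original value of $\Phi'$.

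Finally, let $L=\sum_{\gamma'_A<0}|\gamma'_A|$. If $L=0$, balance forces $\Phi'=0$, and we output $H(W_1)-H(W_1)$. Otherwise,
\[
\Phi'+L\,H(W)=\sum_{\gamma'_A>0}\gamma'_AH(W_A)+\sum_{\gamma'_A<0}|\gamma'_A|\,H(W_{[m]\setminus A}|W_A).
\]
Expand the right side by the chain rule into terms $H(W_i|W_N)$ with $i\notin N$. The number of terms with a given $i$, counted with multiplicity, is $L+\sum_{A\ni i}\gamma'_A=L$. Thus $\Phi'$ is a normal form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemCode}]
Suppose first that $\Phi(W)<0$, where the $W_i\in\F^b$ are linear functions of a uniform vector. Measure entropy in symbols of $\F$. The support $T\subseteq(\F^b)^m$ of $W$ is a subspace. Let $\psi$ be the quotient map by $T$, so that $v=mb-H(W)$. The subspace $\{x_i:x\in T,\ x_{N_a}=0\}$ has dimension $H(W_i|W_{N_a})$, and we let $B_a$ be a complement of it. If $\psi(x)=0$, $x_{N_a}=0$ and $x_i\in B_a$, then $x_i=0$. This proves 1), with linear recovery. Also, $\beta-Lv=-\Phi(W)>0$.

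For the general case we use type classes, as in \cite{CY}, and a covering by translates, as in \cite{AHLSW}. By continuity, there is a distribution with rational probabilities and $\Phi(W)<0$. We may take $W_i\in\F_2^q$. Let $n$ be a multiple of the denominators, put $b=qn$, and let $T\subseteq(\F_2^b)^m$ be the set of sequences of length $n$ whose joint type is the distribution of $W$. The standard bounds on type classes give $\log|T|\ge nH(W)-O(\log n)$. They also show that, for $x\in T$, the list
\[
T_a(x)=\{x_i':x'\in T,\ x'_{N_a}=x_{N_a}\}
\]
has at most $2^{nH(W_i|W_{N_a})}$ elements.

Choose $B_a$ uniformly among the subspaces of codimension
\[
k_a=\min\big\{b,\ \lceil nH(W_i|W_{N_a})+\log(2mL)\rceil\big\}.
\]
A non-zero vector lies in $B_a$ with probability at most $2^{-k_a}$, and with probability zero if $k_a=b$. Call $x\in T$ \emph{good} if $T_a(x)\cap(x_i+B_a)=\{x_i\}$ for all $a$. By the union bound, each $x\in T$ is good with probability at least $1/2$. Fix subspaces for which the set $T'$ of good points has $|T'|\ge|T|/2$.

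Let $v$ be the least integer with $2^v\ge mb\,2^{mb}/|T'|$. The expected number of points missed by $2^v$ independent uniform translates of $T'$ is at most $2^{mb}\exp(-mb)<1$. Hence some $2^v$ translates cover $(\F_2^b)^m$. Let $\psi(x)$ be the index of one that contains $x$. A receiver that knows $\psi(x)$ subtracts the translation and is left with a good point, whose $i$th component is the only element of its list in its coset. This proves 1). Finally, $v\le mb-nH(W)+O(\log n)$, so
\[
\beta-Lv\ge-n\,\Phi(W)-O(\log n),
\]
which is positive for large $n$.
\end{proof}

\section{Proofs for Arbitrary Capacities}\label{appTop}

We write $X$, $Z$ and $P$ for the tuples of all messages with those letters.

\begin{proof}[Proof of Theorem~\ref{thTop}, part 2]
Take the data of Lemma~\ref{lemCode}. Let $X_a\in\F^b$, $Z_a\in B_a$, and $P_l=(P_{l,a})_{a\in\A}\in\prod_aB_a$. Put $x_i=\sum_jX_{(i,j)}$. (Representing a message by a sum of unicast messages is a device from index coding \cite{MCJ}.) The bottlenecks carry
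\[
e_a:\ X_a+Z_a,\qquad f_a:\ Z_a+P_{0,a},\qquad g:\ (P_l+P_{l+1})_{l=0}^L,\qquad h_l:\ \psi(x).
\]
Every other edge forwards all that is available at its tail. The sinks decode as follows.
\begin{itemize}
\item For $l\le L$, $d(P_l)$ receives $P_{l+1}$ from $q_l$, and then finds $P_l$ from $g$.
\item $d(P_*)$ knows $Z$. It finds $P_0$ from the edges $f_a$, and then $P_*$ from $g$.
\item $d(X_a)$ knows $P_0$. It finds $Z_a$ from $f_a$, and then $X_a$ from $e_a$.
\item $d(Z_a)$ knows $X_{\mathcal N_a}$, so it can compute $x_{N_a}$ and, from $e_a$, the vector $x_i+Z_a\in x_i+B_a$. It receives $\psi(x)$ from $q_L$, and so finds $x_i$ and then $Z_a$.
\end{itemize}

The rates sum to $mLb+\beta+(L+2)\beta$. The loads on the bottlenecks sum to $mLb+\beta+(L+1)\beta+Lv$, which is smaller by $\beta-Lv\ge1$. Run $n$ copies of the code, where $n$ exceeds the number of bottlenecks, and give each edge a capacity of one more than its total load. The sum rate then exceeds the total capacity of the bottlenecks. Routing cannot achieve this, because each of its paths contains a bottleneck. The code is linear when $\psi$ is.
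\end{proof}

\begin{proof}[Proof of Theorem~\ref{thTop}, part 1]
Fix any capacities and a vector in $\R_{nc}$, or in $\R_\F$ if $\Phi$ is only $\F$-valid. Pass to limiting entropies. We construct a routing scheme in which the flow of each session is the entropy of its message, and the flow on each edge $e$ is at most $H(U_e)$.

Write $U[u,u']$ for the signal on the edge $(u,u')$. Let $V_l=U_{h_l}$ for $l\in[L]$, and $V_0=X$. Define
\[
I_a=I(X_a;V_L,X_{\mathcal N_a}).
\]

\emph{Step 1: The value of the hint.} This is the only step that uses the hypothesis on $\Phi$. Let $\bar X_i=(X_{(i,j)})_{j\in[L]}$. By independence of the messages and the chain rule, $I_a\le I(\bar X_i;V_L,\bar X_{N_a})$. Lemma~\ref{lemHint} now gives $\sum_aI_a\le L\,I(X;V_L)$.

For $l\in[L]$, the signal $V_L$ is a function of $V_l$ and $P_{l+1},\dots,P_L$, and these messages are independent of $(X,V_l)$. Hence $I(X;V_L)\le I(X;V_l)$. Since $X$ and $P$ are independent, $I(X;V_l)+I(P;V_l)\le H(V_l)$. Therefore
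\begin{equation}\label{eqChain}
\sum_aI_a+\sum_{l=1}^LI(P;V_l)\le\sum_{l=1}^LH(V_l).
\end{equation}

\emph{Step 2: Routing $X_a$ and $Z_a$.} The inputs of $d(Z_a)$ are functions of $U_{e_a}$ and $J_a=(V_L,P_*,X_{\mathcal N_a})$. Here $U_{e_a}$ is a function of $(X_a,Z_a)$, and $J_a$ is a function of $(X,P)$. Thus $J_a$ is independent of $(Z_a,U_{e_a})$ given $X_a$. It follows that
\begin{align}
H(Z_a|U_{e_a},X_a)&=H(Z_a|U_{e_a},X_a,J_a)=0,\label{eqZ1}\\
H(Z_a|U_{e_a})&=I(Z_a;J_a|U_{e_a})\le I(X_a,Z_a;J_a)=I(X_a;J_a)=I_a.\label{eqZ2}
\end{align}
The last equality holds because $P_*$ is independent of $(X,V_L)$.

Let $O_a=U[e_a^+,d(X_a)]$, and define
\[
\xi_a=\max\big\{0,\ H(X_a)-H(O_a),\ H(X_a,Z_a)-H(U_{e_a})\big\}.
\]
The third entry equals $H(X_a,Z_a|U_{e_a})$, which is $H(X_a|U_{e_a})$ by (\ref{eqZ1}). So $\xi_a\le H(X_a|O_a)\le H(X_a)$. The message $X_a$ is determined by $O_a$, $P_0$ and $O_a'=U[f_a^+,d(X_a)]$, and $P$ is independent of $(X_a,Z_a)$. Hence
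\begin{equation}\label{eqXi1}
\begin{split}
\xi_a\le I(X_a;O_a'|O_a,P_0)&\le I(X_a,Z_a;O_a'|P_0)\\
&\le I(X_a,Z_a;U_{f_a}|P_0)\le H(U[e_a^-,f_a^-]).
\end{split}
\end{equation}
For the last inequality, note that $U_{f_a}$ is a function of $U[e_a^-,f_a^-]$ and $P$.

Route $\xi_a$ units of $X_a$ through $f_a$. Route the rest of $X_a$, and all of $Z_a$, through $e_a$. The definition of $\xi_a$ takes care of the edges $e_a$ and $(e_a^+,d(X_a))$. Inequality (\ref{eqXi1}) takes care of $(e_a^-,f_a^-)$, $f_a$ and $(f_a^+,d(X_a))$. Each remaining edge used lies on all paths of its session, so Proposition~\ref{propTools}.1 applies to it.

We need one more bound on $\xi_a$. Since $X_a$ and $Z_a$ are independent, $H(X_a)-H(O_a)\le H(X_a|O_a,Z_a)$. By (\ref{eqZ2}), $H(X_a,Z_a|U_{e_a})\le I_a+H(X_a|O_a,Z_a)$. Moreover, $H(X_a|O_a,Z_a)=H(X_a|O_a,Z,P)\le H(U_{f_a}|Z,P)$. Thus
\begin{equation}\label{eqXi2}
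\xi_a\le I_a+H(U_{f_a}|Z,P).
\end{equation}

\emph{Step 3: The room left for $P_*$ on the edges $f_a$.} Let $F_a=U[f_a^+,d(P_*)]$ and $O_*=U[g^+,d(P_*)]$. After Step 2, the path of $P_*$ through $f_a$ can carry
\[
\kappa_a=\min\big\{H(U[g^-,f_a^-]),\ H(U_{f_a})-\xi_a,\ H(F_a)\big\}\ge0 .
\]
Put $\kappa=\sum_a\kappa_a$. We claim that
\begin{equation}\label{eqKappa}
H(P_*|O_*,P_0)\le\kappa,\qquad H(P_*|O_*)\le\kappa+\sum_aI_a .
\end{equation}
Let $Q$ be either $P_0$ or a constant. The message $P_*$ is determined by $O_*$, $Z$ and $F=(F_a)_a$. The signal $O_*$ is a function of $P$, which is independent of $Z$. Given $(P,Z)$, each $F_a$ is a function of its own message $X_a$, so the $F_a$ are conditionally independent. Therefore
\[
H(P_*|O_*,Q)=I(P_*;F|O_*,Q,Z)\le I(P;F|Q,Z)\le\sum_aI(P;F_a|Q,Z).
\]
The term indexed by $a$ is at most $H(F_a)$. It is at most $H(U[g^-,f_a^-])$, since $F_a$ is a function of that signal, $X_a$ and $Z_a$. It is also at most $I(P;U_{f_a}|Q,Z)$. For $Q=P_0$, independence and (\ref{eqXi1}) give
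\[
I(P;U_{f_a}|P_0,Z)\le I(P;U_{f_a}|P_0,Z,X_a)\le H(U_{f_a}|P_0,X_a,Z_a)\le H(U_{f_a})-\xi_a .
\]
For constant $Q$, (\ref{eqXi2}) gives
\[
I(P;U_{f_a}|Z)\le H(U_{f_a})-H(U_{f_a}|Z,P)\le H(U_{f_a})-\xi_a+I_a .
\]
So the term is at most $\kappa_a$ in the first case and at most $\kappa_a+I_a$ in the second. This proves (\ref{eqKappa}).

\emph{Step 4: Routing $P_0,\dots,P_L$.} Let $S_l=U[s(P_l),q_{l-1}]$ for $1\le l\le L+1$, and $T_l=U[q_l,d(P_l)]$ for $0\le l\le L$. For $l\in[L]$, the path of $P_l$ through $h_l$ carries the signals $S_l,V_l,T_l$. Choose one of them with least entropy, and call it $C_l$. Call $l$ a \emph{break} if the choice is $S_l$ or $T_l$. Put $y_l=H(C_l)$, $y=\sum_ly_l$ and $C=(C_l)_l$. Note that $y_l\le H(S_l)\le H(P_l)$.

Route $y_l$ units of $P_l$ through $h_l$. Route the rest of $P_l$, and all of $P_0$, through $g$. For $l\in[L]$, the edge carrying $C_l$, together with either $(s(P_l),g^-)$ or $(g^+,d(P_l))$, meets both paths of $P_l$. For $l=0$, each of the latter two edges lies on the only path. By Proposition~\ref{propTools}.1, these edges have enough room. It remains to check $g$.

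The following dependencies hold:
\begin{itemize}
\item $(V_{l-1},S_l)$ determines $V_l$, for $l\in[L]$;
\item $(V_l,S_{l+1})$ determines $T_l$, and $(U_g,T_l)$ determines $P_l$, for $0\le l\le L$;
\item $P_l$ determines $S_l$, for $1\le l\le L+1$.
\end{itemize}
Suppose that $(X,U_g,C)$ is known. At a break $l$, the signal $S_l$ is known, either directly or through $T_l$ and $P_l$. At any other $l\in[L]$, $V_l$ is known. By induction from $V_0=X$, all the $V_l$ are known. Consequently, any known $S_{l+1}$ yields $T_l$, $P_l$, $S_l$, and so on down to $P_0$. We conclude that:
\begin{itemize}
\item[(a)] $(X,U_g,C,P_*)$ determines $P$;
\item[(b)] if there is a break, $(X,U_g,C)$ determines $P_0$.
\end{itemize}
The signal $U_g$ is a function of $P$, which is independent of $X$. So (a) gives $H(P|U_g,P_*)\le y$, and hence $H(P_0,\dots,P_L)\le H(U_g)+y$. Thus the flows fit on $g$, and the room left there is
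\[
\sigma=H(U_g)+y-H(P_0,\dots,P_L)\ge0 .
\]

\emph{Step 5: Routing $P_*$.} We claim that
\begin{equation}\label{eqFinal}
H(P|U_g)\le y+\kappa .
\end{equation}
If there is a break, then (a), (b) and the first bound in (\ref{eqKappa}) give
\[
H(P|U_g)=H(P|U_g,X)\le H(C)+H(P_*|X,U_g,C)\le y+H(P_*|O_*,P_0)\le y+\kappa .
\]
If there is no break, then $y=\sum_{l=1}^LH(V_l)$. For $0\le l\le L$, the triple $(U_g,V_l,P_{l+1})$ determines $P_l$, so
\[
H(P_l|U_g,P_{l+1},\dots,P_{L+1})=I(P_l;V_l|U_g,P_{l+1},\dots,P_{L+1})\le I(P;V_l).
\]
For $l=0$ the right side is zero. The chain rule, the second bound in (\ref{eqKappa}), and (\ref{eqChain}) now give
\[
H(P|U_g)\le H(P_*|O_*)+\sum_{l=1}^LI(P;V_l)\le\kappa+\sum_aI_a+\sum_{l=1}^LI(P;V_l)\le\kappa+y .
\]
This proves (\ref{eqFinal}).

Since $H(P)=H(U_g)+H(P|U_g)$, inequality (\ref{eqFinal}) says that $H(P_*)\le\sigma+\kappa$. The first bound in (\ref{eqKappa}) also gives $H(P_*)\le H(O_*)+\kappa$. Route $\min\{H(P_*),\kappa\}$ units of $P_*$ through the edges $f_a$, with at most $\kappa_a$ through each. By the two bounds just obtained, the remainder fits on $g$ and on $(g^+,d(P_*))$. The edge $(s(P_*),g^-)$ lies on all paths of $P_*$, so it has enough room by Proposition~\ref{propTools}.1. All sessions are now routed.
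\end{proof}

\section{Proofs for Two Sessions}\label{appTwo}

We compare coding and routing by means of edge lengths, as in \cite{LiLi}. Let $\ell(e)=1$ for links in the layers, $\ell(e)=D-1$ for exit links, and $\ell(z)=D$. All other edges have length zero. Each base path has length $D$, so
\begin{equation}\label{eqVolume}
\sum_e\ell(e)c(e)=D(r_1+r_2).
\end{equation}

A link in layer $k+1$ reads no link in a layer below $k$, and in the layers only the links of layer 1 read $Y_1$. Exit links lead only to $d_2'$. Hence every path from $s_1$ to $d_1$ contains $z$ or meets every layer. Every path from $s_2$ to $d_2$ contains $z$, or an exit link together with a link in some layer. So all these paths have length at least $D$.

\begin{lemma}\label{lemRouting}
The routing region of $\Net_\Phi$ is given by (\ref{eqPentagon}).
\end{lemma}
\begin{proof}
The individual bounds come from the edges $(d_k',d_k)$, and the sum bound from (\ref{eqVolume}). One unit of flow on each base path achieves $(r_1,r_2)$. Giving both units of $z$ to one session achieves $(r_1+1,r_2-1)$ or $(r_1-1,r_2+1)$. Every point of (\ref{eqPentagon}) is dominated by a convex combination of these two.
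\end{proof}

\begin{lemma}\label{lemConverse}
If $\Phi$ is valid, every vector in $\R_{nc}$ has $R_1+R_2\le r_1+r_2$. If $\Phi$ is $\F$-valid, the same holds in $\R_\F$.
\end{lemma}
\begin{proof}
Pass to limiting entropies. Until the last paragraph, \emph{every quantity is conditioned on $U_z$}, and we omit this from the notation. We do not use the independence of $Y_1$ and $Y_2$ under this conditioning.

Let $X_i$ be the signal on $w_{i,M+L}$ for $i\in[m]$, and let $V$ be the signal on $w_{0,M+L}$. Let $\Lambda_k$ be the set of links in layer $k$, and define
\[
\sigma_k=\sum_{e\in\Lambda_k}H(U_e)-H(Y_1|Y_2).
\]
The signals of a layer, together with $Y_2$ and $U_z$, determine $Y_1$. So $H(U_{\Lambda_k}|Y_2)\ge H(Y_1|Y_2)$, and
\begin{equation}\label{eqLayer}
\sigma_k\ge\sum_{e\in\Lambda_k}I(U_e;Y_2)+\tau\big((U_e)_{e\in\Lambda_k}\big|Y_2\big).
\end{equation}
Put $\gamma=I(X_1,\dots,X_m,V;Y_2)$. We claim that
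\begin{equation}\label{eqCases}
\sigma_k-I(U_{o_k};Y_2)\ge
\begin{cases}
\tau(U_{o_1},\dots,U_{o_D}|Y_2),&k=1,\\
\gamma,&2\le k\le M,\\
\tau(X_1,\dots,X_m,V|Y_2),&M<k\le M+L,\\
\sum_iI(U_{e_{(i,j)}};Y_2),&k=M+L+j,\ j\in[L].
\end{cases}
\end{equation}
Each case follows from (\ref{eqLayer}) and Proposition~\ref{propTools}. In the first, each of $U_{o_1},\dots,U_{o_D}$ is a function of $Y_2$ and the first signal of its own wire. In the second, $(X_1,\dots,X_m,V)$ is a function of the signals on $w_{0,k},\dots,w_{m,k}$ alone, and we apply part 3 of the proposition to those signals. In the third, $X_i$ is a function of the signal on $w_{i,k}$, and $V$ is a function of the signal on $w_{0,k}$. The fourth only drops non-negative terms.

Next, Proposition~\ref{propTools}.3 bounds what the exit links carry about $Y_2$:
\begin{align*}
I(U_{p_0};Y_2)&\le\sum_kI(U_{o_k};Y_2)+\tau(U_{o_1},\dots,U_{o_D}|Y_2),\\
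I(U_{p_a};Y_2)&\le I(U_{e_a};Y_2)+I(V,X_{N_a};Y_2)+I(U_{e_a};V,X_{N_a}|Y_2)\\
&\le I(U_{e_a};Y_2)+\gamma+I(X_i;V,X_{N_a}|Y_2).
\end{align*}
The last step holds because $U_{e_a}$ is a function of $(X_i,Y_2)$. By Lemma~\ref{lemHint} and the hypothesis on $\Phi$,
\[
\sum_aI(X_i;V,X_{N_a}|Y_2)\le L\,\tau(X_1,\dots,X_m,V|Y_2).
\]
There are $mL=M-1$ indices $a$. Summing over all exit links $p$ and comparing with (\ref{eqCases}), we obtain
\[
\sum_pI(U_p;Y_2)\le\sigma:=\sum_k\sigma_k .
\]

Let $\Delta=\sum_pH(U_p)-H(Y_2)$. The exit signals, together with $U_z$, determine $Y_2$. Hence $\Delta\ge H((U_p)_p|Y_2)\ge0$, and $H(U_p|Y_2)\le\Delta$ for each of the $M$ exit links. Therefore
\[
H(Y_2)\le\sum_pH(U_p)\le\sigma+M\Delta .
\]
Since $D-1\ge M$, it follows that
\[
\sum_{e\ne z}\ell(e)H(U_e)=D\,H(Y_1|Y_2)+\sigma+(D-1)\big(H(Y_2)+\Delta\big)\ge D\,H(Y_1,Y_2).
\]

We now write the conditioning explicitly and add the term for $z$. This gives
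\[
\sum_e\ell(e)c(e)\ge D\,H(U_z)+D\,H(Y_1,Y_2|U_z)\ge D(R_1+R_2),
\]
and (\ref{eqVolume}) completes the proof.
\end{proof}

\begin{lemma}\label{lemSpan}
The incidence vectors of the base paths span the space of all rational vectors indexed by the links.
\end{lemma}
\begin{proof}
Suppose that weights $\lambda(e)$ on the links sum to zero along every base path. We show that they all vanish. Compare the base paths that follow a given wire for $k$ and for $k-1$ layers, the latter being the trunk if $k=1$. They show that the $k$th link of the wire has weight $\lambda(t_k)$. The paths $(o_k,p_0)$ then show that all $\lambda(t_k)$ are equal, and the trunk shows that they are zero. Thus $\lambda$ vanishes in the layers. The remaining base paths show that it vanishes on the exit links and on $z$.
\end{proof}

\begin{lemma}\label{lemAchieve}
If $\Phi$ is not valid, then $(r_1+\delta,r_2)\in\R_{nc}$ for some $\delta>0$. If $\Phi$ is not $\F$-valid, the same holds in $\R_\F$.
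\end{lemma}
\begin{proof}
Take the data of Lemma~\ref{lemCode}. We first define a code without regard to the capacities. Let $Y_1=x\in(\F^b)^m$ and $Y_2=(y_a)_a\in\prod_aB_a$, so that the rates are $\rho_1=mb$ and $\rho_2=\beta$.

For $i\in[m]$, wire $i$ carries $x_i$ in the first $M+L$ layers. The link $e_a$ carries $x_i+y_a$. It can form this signal, after removing any earlier summand, because it reads $Y_2$. The links $w_{0,M+1},\dots,w_{0,M+L}$ carry $\psi(x)$. The link $p_a$ recovers $x_i$ by Lemma~\ref{lemCode}, and carries $y_a$. All other links are idle. Both $d_1'$, which reads $Y_2$, and $d_2'$ can decode. The loads $u_e$ satisfy
\[
\sum_e\ell(e)u_e=Dmb+Lv+(D-1)\beta=D(\rho_1+\rho_2)-(\beta-Lv).
\]

By Lemma~\ref{lemSpan}, the load vector on the links is a combination of the base paths $\pi$ with rational coefficients $\theta_\pi$, which may be negative. Every base path has length $D$, so
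\[
\sum_\pi\theta_\pi=\rho_1+\rho_2-(\beta-Lv)/D .
\]
The two base paths $(z)$ have the same incidence vector. By moving weight between them, we may assume that the coefficients of session 2 sum to $\rho_2$.

Choose a rational $\eta>0$ so small that $\eta\theta_\pi\le1$ for all $\pi$, and $\delta:=\eta(\beta-Lv)/D\le1$. Run the code with its rates and loads scaled by $\eta$, and alongside it route $1-\eta\theta_\pi$ units along each base path $\pi$. The total load on every link is exactly its capacity, and the total rates are $(r_1+\delta,r_2)$. A connector needs to carry at most one link signal or one message, so its capacity suffices. The edge $(d_k',d_k)$ carries the decoded message, whose rate is at most $r_k+1$. The scheme is linear when the maps of Lemma~\ref{lemCode} are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thTwo}]
Every achievable vector has $R_k\le r_k+1$, by Proposition~\ref{propTools}.1. The theorem therefore follows from Lemmas~\ref{lemRouting}, \ref{lemConverse} and~\ref{lemAchieve}.
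\end{proof}

\section{Proof of Undecidability}\label{appUndec}

\begin{proof}[Proof of Theorem~\ref{thUndec}]
Apply Lemma~\ref{lemNormal} to the form supplied by \cite{KLM}, and construct $\Top_\Phi$ and $\Net_\Phi$. If the machine runs forever, the first is structurally routing-optimal and the second is routing-optimal, by Theorems~\ref{thTop} and~\ref{thTwo}. If it halts, a binary linear code beats routing on $\Net_\Phi$, and on $\Top_\Phi$ for some capacities. This proves hardness, also under the stated promise.

It remains to enumerate the networks that are not routing-optimal. A \emph{witness} consists of an integer $n\ge1$, finite message alphabets, and encoding functions with signal alphabets of size at most $2^{nc(e)}$, such that
\[
\Big(\tfrac1nI(Y_k;U_{\In(d_k)})\Big)_{k=1}^K\notin\R_r .
\]
The encoding functions of a witness define a memoryless interference channel. Independent random codebooks, with each sink treating the other sessions as noise, achieve the displayed vector. So a network with a witness is not routing-optimal.

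Conversely, take a vector in $\R_{nc}\setminus\R_r$ and a code for it with small $\epsilon$ and large block length $n$. Regard the code as having block length $\lceil n(1+\epsilon)\rceil$. By Fano's inequality it is a witness, since $\R_r$ is closed and contains every non-negative vector below one of its points.

The displayed vector has computable entries, and $\R_r$ is a computable rational polytope. A strict violation of one of its inequalities can therefore be confirmed in finite time. Searching over all candidate witnesses enumerates the networks that are not routing-optimal. Searching over integer capacities as well enumerates the topologies that are not structurally routing-optimal.
\end{proof}

\end{document}
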